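# How Much Noise Can Normalized Cuts Tolerate? A Sharp Threshold for Two-Level Images

Claude

*Autonomous unpublished manuscript*

**Abstract**—We determine how much noise the normalized cut method of Shi and Malik can tolerate in a large two-level image. The image has $n$ pixels and shows a fixed rectilinear object of contrast $h$ in independent Gaussian noise of standard deviation $s$. The graph has no loops. Its neighborhood radius, the ratio of its brightness scale $\sigma_I$ to $s$, and the number $m^2=h^2/(s^2\ln n)$ stay fixed as $n\to\infty$. We find an explicit threshold $m_*^2$, equal to $13/5$ for four neighbors and tending to $7/3$ for large neighborhoods. Above it, one choice of $\sigma_I$ lets the second eigenvector recover every such object, up to a vanishing fraction of the pixels. Below it, every choice of the ratio fails on some object. The exact minimum normalized cut, with a suitable $\sigma_I$, succeeds for every $m>0$. These results follow from formulas for the exponents of the minimum normalized cut and of the second eigenvalue.

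**Index Terms**—Normalized cut, image segmentation, random conductances, sharp threshold.

## 1 Introduction

A quarter of a century ago, Shi and Malik [1] proposed to segment an image by joining nearby pixels with weights that decay with their brightness difference, and minimizing the *normalized cut* of the resulting graph. Exact minimization is NP-hard, so they thresholded a generalized eigenvector instead. One of their test images is a step corrupted by Gaussian noise [1, Fig. 6], and they set the brightness scale $\sigma_I$ by a rule of thumb [1, Section 4.2]. This experiment raises two questions:

1. How much noise can the criterion tolerate, and how much can the eigenvector tolerate?
2. Which $\sigma_I$ tolerates the most?

The choice of $\sigma_I$ is constrained from both sides. If it is large, the object is strongly tied to the background, and the eigenvector varies slowly across the whole picture. If it is small, noise detaches little groups of pixels. Normalization makes it expensive to cut off one outlier, but cutting off two adjacent outliers of similar brightness can be very cheap.

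We compute the cost of each of these alternatives, to first order in the exponent, for the model described in the abstract. The range of useful $\sigma_I$ closes at

$$\frac{h^2}{s^2}=\frac{7b+10}{3b+2}\,\ln n,$$

where $b$ is the least number of pixels that surround a pair of neighbors. The last value to survive is $\sigma_I=s\sqrt{1+2/b}$. The threshold is a property of the relaxation, since the criterion itself succeeds at any positive multiple of $\ln n$. To our knowledge, no sharp threshold was known for either one in this model.

Section 2 states the results. Section 3 describes the random graph, and Section 4 derives the results from that description. Section 5 discusses earlier work, and Section 6 concludes. One inequality is proved in the Appendix.

## 2 Grouping in a Noisy Image

### 2.1 The Model

Let $V=\{1,\dots,L\}^2$ and $n=L^2$. Divide $V$ into a $q\times q$ array of equal square *cells*. An *object* $A$ is a union of cells such that the two *regions* $A$ and $B=V\setminus A$ are nonempty and each is connected through cell sides. Let $\partial$ be the set of side-by-side pixel pairs with one pixel in each region. We observe

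$$F_i=h\,\mathbf 1_A(i)+s\,\xi_i,$$

where the $\xi_i$ are independent standard normal variables. Pixels are *neighbors* if $0<\|i-j\|<r$, where $r>1$. As in [1, (11)], neighbors are joined with weight

$$w_{ij}=e^{-(F_i-F_j)^2/\sigma_I^2}\;e^{-\|i-j\|^2/\sigma_X^2}.$$

Put $d_i=\sum_jw_{ij}$ and $vol(S)=\sum_{i\in S}d_i$, and let $cut(S)$ be the total weight leaving $S$. Then

$$Ncut(S)=\frac{cut(S)}{vol(S)}+\frac{cut(S)}{vol(V\setminus S)}.$$

We say that $S$ *mislabels* $\min(|S\triangle A|,|S\triangle B|)$ pixels.

Let $\lambda$ be the second smallest eigenvalue of $(\mathbf D-\mathbf W)y=\lambda\mathbf Dy$. Let $y$ be any corresponding eigenvector, scaled so that $\max y-\min y=1$. It takes both signs, so $|y_i|\le1$. A *splitting point* $t\in[\min y,\max y)$ gives the cut $\{y>t\}$. A *best* splitting point is one that minimizes $Ncut$.

We let $L\to\infty$ through multiples of $q$. The pattern of cells, $r$, $\sigma_X$, and the positive numbers

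$$m=\frac{h}{s\sqrt{\ln n}},\qquad \alpha=\frac{s^2}{\sigma_I^2}$$

stay fixed. All assertions about the random graph hold with probability tending to one.

### 2.2 The Competing Exponents

For a pair of neighbors in $\mathbb Z^2$, count the other pixels adjacent to at least one of the two. Let $b$ be the least such count. Define

$$\rho=1+\frac2b,\qquad \tau=\rho\alpha. \tag{1}$$

The cheapest pair of outliers will have $Ncut$ about $n^{-\tau}$.

Noise also ties the object to the background, by turning the step into a staircase at a few places. A staircase with risers of height $g\,s\sqrt{\ln n}$ appears at a given place with probability about $n^{-I(g)}$, where

$$I(g)=\frac14\sum_{j\ge0}\big(m-(2j+1)g\big)_+^2 .$$

On $(0,m]$ this function decreases continuously and strictly from $\infty$ to $0$. Let $I(g_0)=1/2$, and define

$$\eta=\frac12+\min_{g\ge g_0}\big(I(g)+\alpha g^2\big)>\frac12. \tag{2}$$

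The cheapest cut that follows the object will have $Ncut$ about $n^{-\eta}$. The eigenvector has a third option, a slowly varying function, whose Rayleigh quotient is about $n^{-1}$.

### 2.3 Results

Below, $c>0$ denotes a constant depending on the fixed parameters.

**Theorem 1 (the criterion).** *The minimum normalized cut is $n^{-\max(\tau,\eta)+o(1)}$. If $\eta>\tau$, every minimizer mislabels at most $n^{1-c}$ pixels. If $\tau>\eta$, every minimizer cuts off exactly two neighboring pixels.*

For even $q\ge4$, the *comb* is the object made of the top row of cells and the odd-numbered cells of rows $2,\dots,q-1$.

**Theorem 2 (the eigenvector).** *We have $\lambda=n^{-\max(1,\tau,\eta)+o(1)}$. Moreover:*

*(a) If $\eta>\max(1,\tau)$, every splitting point at distance at least $n^{-c}$ from $\min y$ and $\max y$ mislabels at most $n^{1/2-c}$ pixels. A best splitting point mislabels at most $n^{1-c}$.*

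*(b) If $\tau>\max(1,\eta)$, a best splitting point cuts off at most $n^{1-c}$ pixels.*

*(c) If $\eta<1$ and $\tau\le1$, the average of $|y_i-y_j|$ over $\partial$ is at most $n^{-c}$. If, in addition, the object is a comb with $q\ge q_0(\alpha,r,\sigma_X)$, every splitting point mislabels at least $n/(2q^2)$ pixels.*

In case (a), a few evenly spaced splitting points suffice, as was observed in [1].

**Theorem 3 (the threshold).** *Let $m_*^2=(7b+10)/(3b+2)$.*

*(a) If $m>m_*$ and $\sigma_I=s\sqrt\rho$, then for every object a best splitting point mislabels $o(n)$ pixels. No other fixed ratio $\sigma_I/s$ has this property for all $m>m_*$.*

*(b) If $m<m_*$, then for every fixed ratio $\sigma_I/s$ there is an object for which a best splitting point mislabels a constant fraction of the pixels.*

*(c) If $\sigma_I\ge s\sqrt{2\rho}$, then for every $m>0$ and every object the minimum normalized cut mislabels $o(n)$ pixels.*

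With four neighbors, $b=6$ and $m_*^2=13/5$. With the radius $r=5$ used in [1], $b=76$ and $m_*^2\approx2.357$. As $r\to\infty$, $m_*^2\to7/3$.

## 3 The Structure of the Weighted Graph

Put $z_i=\xi_i/\sqrt{\ln n}$ and $f_i=m\mathbf 1_A(i)+z_i$. With $\kappa=e^{-r^2/\sigma_X^2}$, every edge satisfies

$$\kappa\, n^{-\alpha(f_i-f_j)^2}\le w_{ij}\le n^{-\alpha(f_i-f_j)^2}.$$

Degrees are therefore bounded above. On a set of pixels of bounded size, for fixed $x\ge0$, $\delta>0$ and a fixed vector $\zeta$, the Gaussian density gives

$$\Pr\big(\tfrac12\|z\|^2\ge x\big)\le n^{-x+o(1)},\qquad \Pr\big(\|z-\zeta\|_\infty\le\delta\big)\ge n^{-\|\zeta\|^2/2-o(1)}. \tag{3}$$

Write $\mathcal E(u)=\sum w_{ij}(u_i-u_j)^2$, summed over edges, and $\mathcal E_U(u)$ for the sum over edges inside $U$.

Fix a small $\delta>0$. Constants $C$ may depend on $\delta$. We write $X\lesssim Y$ for $X\le Cn^{\varepsilon(\delta)}Y$, where $\varepsilon(\delta)\to0$ as $\delta\to0$. Estimates are uniform over the vectors and sets involved. We always take $\delta$ small enough to preserve strict inequalities between fixed exponents.

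### 3.1 The Core

Call a pixel *bad* if $|z_i|>\delta$, and *good* otherwise. A pixel is bad with probability at most $n^{-\delta^2/2}$. Let $K=\lceil4/\delta^2\rceil$, and fix an integer $R>10rK^2+m/\delta$.

Divide the side of a cell into intervals of lengths between $R$ and $2R$. Use this division in both directions in every cell to form *tiles*. By a union bound, no tile has more than $K$ bad pixels.

A pixel belongs to the *core* if its row or its column within its tile contains no bad pixel. A *link* is an edge between side-by-side core pixels of the same region. Links have weight at least $\kappa n^{-4\alpha\delta^2}\gtrsim1$. The core of each tile is connected by links. Since $R>2K$, two tiles of the same region that share a side are joined by a link. In particular, core pixels have degree $\gtrsim1$.

The connected components of the noncore pixels, under the neighbor relation, are called *clumps*. A tile has at most $K^2$ noncore pixels. A connected set of $9K^2+1$ pixels fits in a $3\times3$ block of tiles, so a clump has at most $9K^2$ pixels.

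Only tiles with a bad pixel contain noncore pixels. By Markov's inequality,

$$\#\{\text{noncore pixels}\}\le n^{1-\delta^2/4},\qquad \#\{\text{noncore pixels within }R\text{ of a cell side}\}\le n^{1/2-\delta^2/4}. \tag{4}$$

A *lane* is the core of one row or one column of tiles in a cell.

**Lemma 1.** *(a) Let $U$ be a region, or a rectangular array of tiles of bounded aspect ratio inside a cell. For core pixels $i,j\in U$, we have $(u_i-u_j)^2\lesssim\mathcal E_U(u)$.*

*(b) Suppose a cut severs $N<L/(2qR)$ links. Then all uncut lanes of a region lie on one side of the cut, which we call the side of that region. At most $4R^2N^2$ core pixels are not on the side of their region.*

**Proof.** (a) Choose a core pixel in each tile. Bounded paths of links join it to the rest of the tile's core and to the pixels chosen in adjacent tiles. The effective resistance between two nodes of a $k\times k$ grid is $O(\log k)$; see, e.g., [2]. This proves the claim for square arrays. The other sets are chains of boundedly many such arrays.

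(b) Parallel lanes are disjoint, so each cell has an uncut lane in each direction. Every horizontal lane of a cell meets every vertical one, so its uncut lanes lie on one side. For adjacent cells of one region, some lane continued through both cells is uncut, so their sides agree. A core pixel on the other side lies in a cut horizontal lane and a cut vertical lane. At most $N^2$ tiles are in this position. □

### 3.2 Outliers

**Lemma 2.** *(a) Every connected set $S$ with $3\le|S|\le9K^2$ has $cut(S)\gtrsim n^{-\alpha}$.*

*(b) Every nonempty subset $S$ of a clump has an outgoing edge $e$ with $vol(S)\le o(n^\tau)\,w_e$.*

*(c) Some pair of neighbors has $Ncut\lesssim n^{-\tau}$.*

**Proof.** Let $S$ be connected, with $2\le|S|\le9K^2$. Suppose that $|f_i-f_j|\ge t=\sqrt{1+\delta}$ on all edges leaving $S$. For an edge inside a cell, this means $|z_i-z_j|\ge t$. A pixel and $k$ neighbors of this kind contribute at least

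$$\min_{a\ge0}\big(a^2+k(t-a)_+^2\big)=\frac{k}{k+1}\,t^2$$

to $\|z\|^2$, where the norm is taken over $S$ and its neighbors. Call $S$ *interior* if it is farther than $r$ from all cell sides. We consider three cases.

1. *$S$ is interior and $|S|\ge3$.* In each column meeting $S$, use the unit edges going up from the top pixel of $S$ and down from the bottom one. The column contributes at least $2t^2/3$, and at least $t^2$ if it contains two pixels of $S$. Thus $\|z\|^2\ge2t^2$ if $S$ meets three columns, and likewise if it meets three rows. Otherwise three pixels of $S$ are corners of its bounding rectangle. Each has two outward neighbors of its own, and again $\|z\|^2\ge2t^2$. There are $O(n)$ such sets.

2. *$S$ is within $r$ of cell sides of only one direction, say vertical.* The same column count applies and gives $\|z\|^2\ge t^2$. There are $O(\sqrt n)$ such sets.

3. *$S$ is within $r$ of sides of both directions.* Some outgoing edge lies inside a cell, so $\|z\|^2\ge t^2/2$. There are $O(1)$ such sets.

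By (3), none of these events occurs. Apart from interior pairs, every such $S$ therefore has an outgoing edge of weight at least $\kappa n^{-\alpha(1+\delta)}$. This proves (a). For $\delta<2/b$, this weight exceeds $n^{-\tau}$ by an unbounded factor.

Now let $\{i,j\}$ be an interior pair, and put $G(x)=\Pr(|\xi|\ge x)$. Given $\xi_i$, a neighbor's noise differs from it by at least $T$ with probability at most $G(T-|\xi_i|)$. For a common neighbor of $i$ and $j$, use the geometric mean of the two bounds. The two pixels have equally many other neighbors. Hence all outgoing differences are at least $T$ with probability at most

$$\Big(\mathbb E\,G(T-|\xi|)^{b/2}\Big)^2.$$

For $0\le a\le T$ we have

$$a^2+\tfrac b2(T-a)^2=T^2/\rho+(1+\tfrac b2)(a-T/\rho)^2.$$

Also, $G(x)e^{x^2/2}$ is at most $1$ for $x\ge0$ and tends to $0$. The range $|\xi|>T$ contributes at most $e^{-T^2/2}$ to the expectation. By dominated convergence, the probability above is $o(e^{-T^2/\rho})$.

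Take $T^2=\rho\ln n-M$, with $M$ any constant, and sum over the $O(n)$ pairs. Every interior pair then has an outgoing edge of weight at least $\kappa e^{\alpha M}n^{-\tau}$. Since $M$ is arbitrary and volumes are bounded, (b) holds for connected sets with at least two pixels. For one pixel, take its heaviest edge. For a disconnected set, take its component of largest volume.

For (c), let $t^2=\rho(1-\delta)$, and take a pair attaining $b$ inside a cell. Let $\zeta$ equal $tb/(b+2)$ on the pair and $-2t/(b+2)$ on the $b$ surrounding pixels. Then $\|\zeta\|^2/2=1-\delta$. By (3), this pattern occurs to within $\delta$ at one of $\Theta(n)$ disjoint locations. There the pair has volume $\gtrsim1$ and cut $\lesssim n^{-\tau}$. Its complement has volume $\gtrsim n$. □

**Lemma 3.** *(a) Each noncore pixel $i$ has an anchor $a(i)$, a core pixel adjacent to its clump, such that for all $u$,*

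$$\sum_{i\text{ noncore}}d_i\,(u_i-u_{a(i)})^2\le o(n^\tau)\,\mathcal E(u).$$

*(b) On a clump, $y$ lies within $C\lambda n^\tau$ of the interval spanned by its values at the adjacent core pixels.*

**Proof.** (a) Grow a tree from $i$, each time adding the edge supplied by Lemma 2(b), until it reaches the core. This gives a bounded path on which every edge satisfies $d_i\le o(n^\tau)w_e$. Apply Cauchy–Schwarz along the path. An edge is used only by pixels of one clump.

(b) Let $v_{p+1}$ be the largest adjacent core value, and let $v_1>\dots>v_p$ be the larger values of $y$ on the clump. Sum the eigenvalue equation over the set $S$ of clump pixels with $y\ge v_k$. Along every outgoing edge, $y$ drops by at least $v_k-v_{k+1}$. Hence

$$(v_k-v_{k+1})\,cut(S)\le\lambda\,vol(S).$$

By Lemma 2(b), each of the at most $9K^2$ gaps is at most $\lambda n^\tau$. The same argument applies to $-y$. □

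### 3.3 Leakage Across the Boundary

**Lemma 4.** *(a) Some set $A^*$ contains the core of $A$, avoids the core of $B$, and has $cut(A^*)\lesssim n^{1-\eta}$.*

*(b) The sum of $(u_i-u_j)^2$ over the pairs in $\partial$ with both pixels in the core is $\lesssim n^{\eta-1/2}\mathcal E(u)$.*

*(c) If a cut as in Lemma 1(b) puts the regions on different sides, its weight is $\gtrsim n^{1-\eta}$.*

**Proof.** (a) A *bridge* is a self-avoiding path of at most $9K^2+2$ pixels from a good pixel of $B$ to a good pixel of $A$. Its *gap* is the largest $|f_i-f_j|$ on its edges. Its *strength* is its smallest edge weight. We claim that if the gap is at most $g$, where $g\ge\delta$, then on the bridge

$$\tfrac12\|z\|^2\ge I(g). \tag{5}$$

Sort the values of $f$ on the bridge. Consecutive values differ by at most $g$. Let $a$ be the last value not exceeding $m/2$, and let $m-a'$ be the next, so that $a+a'\ge m-g$.

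The value $j$ places before $a$ lies in $[a-jg,m/2]$. Whichever region its pixel is in, that pixel has $|z|\ge(a-jg)_+$. The list starts at or below $\delta\le g$, so $(a-jg)_+=0$ once the list is exhausted. The same holds for $a'$ at the other end. By convexity,

$$\tfrac12\|z\|^2\ge\tfrac12\sum_{j\ge0}\big[(a-jg)_+^2+(a'-jg)_+^2\big]\ge\sum_{j\ge0}\Big(\frac{m-g}2-jg\Big)_+^2=I(g).$$

Only $O(\sqrt n)$ paths can be bridges. By (3) and (5), no bridge has gap at most $g_0-\delta$. Let $g$ run through $g_0,g_0+\delta,\dots$ until it passes $m$. By Markov's inequality, at most $n^{1/2-I(g)+\delta}$ bridges have gap in $(g-\delta,g]$, and each has strength $\lesssim n^{-\alpha g^2}$. The remaining bridges have strength at most $n^{-\alpha m^2}$, and $I(m)=0$. By (2), the total strength of all bridges is $\lesssim n^{1-\eta}$.

For each clump $Q$, let $\beta_Q$ be the largest strength of a bridge that joins the two cores through $Q$, or $0$ if there is none. Let $A^*$ consist of the core of $A$ and, for each $Q$, the pixels of $Q$ reachable from that core through $Q$ along edges heavier than $\beta_Q$.

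Every cut edge meeting $Q$ has weight at most $\beta_Q$, and there are boundedly many of them. Every other cut edge is itself a bridge. Thus $cut(A^*)$ is at most a constant times the total strength.

(b) Let $g$ exceed a minimizer in (2) by $\delta$. Choose $x$ with $I(g)<x<\min(1/2,I(g)+\delta)$, so that

$$n^{x+\alpha g^2}\lesssim n^{\eta-1/2}. \tag{6}$$

For two tiles facing each other across the boundary, choose a line of pixels perpendicular to it. At depth $j=0,1,\dots$ on this line, let $\zeta=\pm\frac12(m-(2j+1)g)_+$, with the plus sign in $B$ and the minus sign in $A$. Let $\zeta=0$ elsewhere in the two tiles. Then $\|\zeta\|^2/2=I(g)$.

Call the line a *staircase* if $\|z-\zeta\|_\infty\le\delta$ on the two tiles. Its edges then have weight $\gtrsim n^{-\alpha g^2}$. Its two ends are core pixels, because the lines through them parallel to the boundary contain no bad pixel of their tiles.

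Divide each cell side on the boundary into runs of $\Theta(n^x)$ tile pairs. By (3) and independence within a run, every run contains a staircase. For a run of $k$ pairs, let $U$ be the union of the two $k\times k$ arrays of tiles that face each other along it. Lemma 1(a) in each array, together with the staircase, gives

$$(u_i-u_j)^2\lesssim n^{\alpha g^2}\mathcal E_U(u)$$

for each of the $O(n^x)$ core pairs of $\partial$ in the run. The sets $U$ have bounded overlap. Summing and using (6) proves (b).

(c) Take a cell side on the boundary, and an uncut lane parallel to it in each of the two cells. These lanes lie on different sides of the cut. Each staircase on this cell side, together with the two perpendicular lanes containing its ends, connects them. There are $\gtrsim n^{1/2-x}$ such connections, and they are disjoint. Each contains a cut edge of weight $\gtrsim n^{-\alpha g^2}$. Now use (6). □

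## 4 The Optimal Partition and Its Relaxation

### 4.1 The Criterion

Both cores have volume $\gtrsim n$. Lemmas 2(c) and 4(a), with the relaxation bound of [1, Section 2.1], give

$$\lambda\le\min Ncut\lesssim n^{-\max(\tau,\eta)}. \tag{7}$$

**Lemma 5.** *Fix $\mu>1/2$. A cut with $Ncut\lesssim n^{-\mu}$ satisfies one of the following:*

*(i) it mislabels at most $n^{1-c}$ pixels, and $Ncut\gtrsim n^{-\eta}$;*

*(ii) one side has at most $n^{1-c}$ pixels, and $Ncut\gtrsim n^{-\tau}$.*

**Proof.** The number of severed links satisfies $N\lesssim cut\lesssim n^{1-\mu}$, so Lemma 1(b) applies. If the regions are on different sides, (i) follows from Lemma 1(b), (4) and Lemma 4(c).

Otherwise let $S$ be the side of neither region. It has at most $CN^2$ core pixels, so $|S|\le n^{1-c}$ by (4). At most $CN^2$ noncore pixels have their anchor in $S$. By Lemma 3(a) with $u=\mathbf 1_S$, the other noncore pixels of $S$ have total degree at most $n^\tau cut(S)$. Hence

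$$\frac1{Ncut(S)}\le\frac{vol(S)}{cut(S)}\lesssim N+n^\tau .$$

The left side is $\gtrsim n^\mu$, so the term $N\lesssim n^{1-\mu}$ is negligible. This gives (ii). □

**Proof of Theorem 1.** Apply Lemma 5 to a minimizer, with $\mu=\max(\tau,\eta)$. Together with (7), this gives the exponent. It also shows that only (i) can occur if $\eta>\tau$, and only (ii) if $\tau>\eta$.

It remains to identify the small side $S$ when $\tau>\eta$. Each side of a minimizer is connected. Indeed, $cut$ is additive over the components of a side, whereas $v\mapsto v\,(vol(V)-v)$ is strictly subadditive, so some component would give a smaller $Ncut$.

If $S$ contained a core pixel, every clump meeting $S$ would be adjacent to a core pixel of $S$. We would have $vol(S)\le CN^2$, and so $n^\tau\lesssim N\lesssim n^{1-\tau}$. This is impossible because $\tau>1/2$. Thus $S$ lies in one clump. A single pixel has $Ncut\ge1$. Three or more pixels have $Ncut\gtrsim n^{-\alpha}$ by Lemma 2(a), and $\alpha<\tau$. So $|S|=2$. □

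### 4.2 The Eigenvector

Recall that $\lambda$ is the minimum over nonconstant $u$ of $\mathcal E(u)/\min_a\sum_id_i(u_i-a)^2$.

Let $u_i$ be the horizontal coordinate of $i$, so that $\mathcal E(u)=O(n)$. At least $n/2$ pixels have $|\xi|\le4$ and a side neighbor in the same cell with $|\xi|\le4$. These have degree at least $\kappa e^{-64\alpha}$, so the denominator is $\Omega(n^2)$. Therefore

$$\lambda\le C_0/n. \tag{8}$$

Here and below, $C_0$ depends only on $\alpha$, $r$ and $\sigma_X$.

For any $u$, Lemma 4(b) and (4) supply a core pair in $\partial$ whose squared difference is $\lesssim n^{\eta-1}\mathcal E(u)$. By Lemma 1(a),

$$(u_i-u_j)^2\lesssim(1+n^{\eta-1})\,\mathcal E(u)\qquad\text{for all core pixels }i,j. \tag{9}$$

Taking $a$ to be any core value and using Lemma 3(a), we obtain

$$\sum_id_i(u_i-a)^2\lesssim(n+n^\eta+n^\tau)\,\mathcal E(u).$$

With (7) and (8), this proves the formula for $\lambda$ in Theorem 2.

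Cheeger's inequality loses a square root, which is too much for our purposes. The next lemma avoids the loss.

**Lemma 6.** *If a closed interval of length $1/3$ inside $(\min y,\max y)$ contains no core value of $y$, then some splitting point has $Ncut\lesssim\lambda$.*

**Proof.** Replacing $y$ by $-y$ if necessary, assume that at least half the core lies below the interval. Then $vol\{y\le t\}\gtrsim n$ throughout it.

All $|z_i|\le2$, so every degree is at least $n^{-C}$. Divide the interval into $\lceil\ln^2n\rceil$ equal pieces. On one piece $[t_0,t_1]$, the volume of $\{y>t\}$ falls by a factor of at most two. Put $v=vol\{y>t_0\}$.

Call $w_{ij}|y_i-y_j|$ the *current* of an edge. Summing the eigenvalue equation over $\{y>t_0\}$ shows that the total current across the level $t_0$ is at most $\lambda v$.

Let $\Phi_Q(t)$ be the current across the level $t\in[t_0,t_1]$ on the edges meeting a clump $Q$. Sum the equation over $\{i\in Q:t_0<y_i\le t\}$. Since no core value lies in this range, we get

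$$\Phi_Q(t)\le\Phi_Q(t_0)+\lambda\,vol(Q\cap\{y>t_0\}).$$

This bounds the current of every edge that meets $Q$ and crosses a level in the piece. There are boundedly many such edges for each $Q$. An edge between core pixels that crosses such a level also crosses $t_0$. Summing over all these edges gives

$$\int_{t_0}^{t_1}cut\{y>t\}\,dt\le C\lambda v.$$

So some $t$ has $cut\{y>t\}\lesssim\lambda\,vol\{y>t\}$, and the lemma follows. □

**Proof of Theorem 2(a)–(c).** Note that $\mathcal E(y)=\lambda\sum d_iy_i^2\le Cn\lambda$.

(a) Both $n\lambda$ and $n^\tau\lambda$ are at most negative powers of $n$. By Lemma 1(a), the values of $y$ on the core of each region lie in an interval of length $n^{-2c}$. By Lemma 3(b), every value of $y$ is within $n^{-2c}$ of the convex hull of these two intervals. They must therefore lie within $O(n^{-2c})$ of opposite ends of the range.

Lemma 3(b) also shows that a clump lying in one region, together with all its neighbors, has values within $n^{-2c}$ of that region's interval. The other clumps are within $R$ of the boundary, so (4) gives the first assertion. By Lemma 6, a best splitting point has $Ncut\lesssim n^{-\eta}$. Since $\eta>\tau$, Lemma 5(i) applies.

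(b) By (9), all core values lie in one interval of length $o(1)$. By Lemma 6, a best splitting point has $Ncut\lesssim n^{-\tau}$. Since $\tau>\eta$, Lemma 5(ii) applies.

(c) By (8) and Lemma 4(b), the mean of $(y_i-y_j)^2$ over the core pairs in $\partial$ is $\lesssim n^{\eta-1}$. By (4), the other pairs form a fraction $O(n^{-\delta^2/4})$ of $\partial$. This proves the first assertion.

Now let $A$ be a comb, and suppose that $t$ mislabels fewer than $n/(2q^2)$ pixels. Put $u=(-y)_+$ if $t\ge0$, and $u=y_+$ otherwise. Then $u\ne0$, and $u$ vanishes on one side of the cut. It therefore vanishes on at least half of every cell of one region. Testing the eigenvalue equation against $u$ gives $\mathcal E(u)\le\lambda\sum d_iu_i^2$.

Partition the cells into $2\times2$ blocks. Each block of the comb meets both regions. Proposition 1 in the Appendix and (8) now give $1\le C_0^2/q^2+o(1)$, which is false for large $q$. □

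### 4.3 Choice of Graph Edge Weight

**Proof of Theorem 3.** The function $I(g)+g^2/\rho$ is convex. On $[m/5,m/3]$ it equals

$$\frac{m^2}2-2mg+\Big(\frac52+\frac1\rho\Big)g^2.$$

Its stationary point $g_*=2\rho m/(5\rho+2)$ lies in this interval, because $1<\rho\le2$. Its global minimum is therefore

$$I(g_*)+\frac{g_*^2}{\rho}=\frac{m^2(\rho+2)}{2(5\rho+2)}=\frac{m^2}{2m_*^2}. \tag{10}$$

If $m>m_*$ and $\alpha=1/\rho$, then $\eta>1=\tau$, and Theorem 2(a) applies.

If $m\le m_*$, then $I(g_*)<1/2$, so $g_*$ is admissible in (2). For every $\alpha$,

$$\eta\le\frac12+I(g_*)+\alpha g_*^2\le\max(1,\rho\alpha)\Big(\frac12+\frac{m^2}{2m_*^2}\Big). \tag{11}$$

For $m<m_*$, this gives $\eta<\max(1,\tau)$. Theorem 2(b) applies if $\tau>1$, and Theorem 2(c) applies if $\tau\le1$. This proves (b).

If $m=m_*$ and $\alpha\ne1/\rho$, the second inequality in (11) is strict. By continuity, $\eta<\max(1,\tau)$ still holds for slightly larger $m$. This completes (a).

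Finally, $\sigma_I\ge s\sqrt{2\rho}$ gives $\tau\le1/2<\eta$, so (c) follows from Theorem 1. □

Keeping only the first term of $I$ amounts to cutting exactly along the true boundary. In the limit of large neighborhoods, that calculation gives $5/2$ in place of $7/3$. The true threshold is lower because a cut can step around one heavy edge. The leaks that decide the threshold are staircases made of four displaced pixels.

## 5 Relationship to Earlier Work

**Spectral clustering.** Nadler and Galun [3] explained that spectral clustering needs relaxation inside the groups to be faster than escape from them. Our condition $\eta>1$ is an instance of their principle. Zhang and Rohe [4] traced failures on sparse random graphs to small dangling sets, which play the role of our outlier pairs. Guattery and Miller [5] constructed graphs on which spectral cuts are much worse than optimal ones. Theorem 3 locates a gap of this kind for the original image weights with ordinary Gaussian noise.

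The consistency and recovery theorems in [6], [7] concern kernels on independently sampled points, and [8] gives sufficient conditions for the exactness of a semidefinite relaxation. They do not give a matching threshold for a pixel graph of bounded degree, where rare configurations control both the cut and the gap.

**Noisy images.** Arias-Castro, Salmon and Willett [9] analyzed denoising with brightness-dependent weights, where a noise level of order $1/\sqrt{\log n}$ also appears. Sarkar [10] studies the stability under noise of the spectrum of a related image operator.

**Random conductances.** The competition between diffusion and trapping, which gives $\max(1,\tau)$ here, is known from random conductance models. See Fontes and Mathieu [11], Boukhadra, Kumagai and Mathieu [12], and Flegel's localization theorem [13]. From that literature we take the idea of a well-connected core with small holes, and the picture of a trap as a strong edge surrounded by weak ones. Estimating conductance by the weakest edge on the best path goes back to [14]. The disjoint crossings in the Appendix follow Kesten [15].

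The new ingredients are the exponents (1) and (2) for the dependent weights that an image produces, the analysis of the resulting cuts, and the threshold that follows from them.

## 6 Conclusion

For the two-level images considered here, the eigenvector method has a sharp noise threshold for recovering every object. At that threshold, the best brightness scale is slightly larger than the standard deviation of the noise. The exact criterion succeeds well below the threshold.

The results are asymptotic and concern one two-way cut with a fixed ratio $\sigma_I/s$. We have not treated $m=m_*$. Below the threshold, we do not exclude that a special object, such as a straight step, coincides with a level set of an eigenvector that has no appreciable jump there.

## Appendix: A Poincaré Inequality Across the Boundary

**Proposition 1.** *Let $\eta<1$ and $\tau\le1$. Let $q$ be even, and partition the cells into $2\times2$ blocks. Every $u$ that vanishes on at least half of some cell in each block satisfies*

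$$\sum_id_iu_i^2\le\Big(\frac{C_0}{q^2}+o(1)\Big)\,n\,\mathcal E(u).$$

**Proof.** The factor $n^{\varepsilon(\delta)}$ must now be kept out of the main term. Put $k=\lfloor n^{1/8}\rfloor$ and $\ell=L/(qk)$. Group the tiles of each cell into a $k\times k$ array of *boxes*, with sides $\ell+O(R)$. Let $\omega_X$ be the oscillation of $u$ on the core of a box $X$. By Lemma 1(a),

$$\sum_X\omega_X^2\lesssim\mathcal E(u). \tag{12}$$

By Chernoff's bound for the number of bad pixels, only $o(\ell^2)$ noncore pixels lie in or within $R$ of any one box.

*Crossings.* Call a pixel *open* if $|\xi_i|\le4$, which fails with probability less than $2^{-10}$. A *strip* is a row or column of boxes in a cell. We claim that every strip, of width $H$, has at least $H/2$ disjoint lengthwise crossings by side-adjacent open pixels.

Otherwise, Menger's theorem and planar duality give a self-avoiding transverse path, with diagonal steps allowed, of $j\ge H$ pixels, at least half of them not open. This has probability at most $L\sum_{j\ge H}8^j\,2^j\,2^{-5j}$. A union bound over the strips proves the claim.

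The crossings have total length at most $HL/q$, so at least $H/4$ of them have length at most $4L/q$. Their edges have weight at least $\kappa e^{-64\alpha}$. Each crossing has at least $\ell/2$ pixels in every box of the strip. Given two boxes $X,X'$ of a strip $P$, all but $o(\ell)$ of the crossings therefore visit the cores of both. Apply Cauchy–Schwarz along the short crossing of least energy among these. For core pixels $i\in X$ and $j\in X'$, we obtain

$$(u_i-u_j)^2\le C_0k\,\mathcal E_P(u)+3\omega_X^2+3\omega_{X'}^2. \tag{13}$$

*One cell.* Let $\bar u_Z$ be the mean of $u$ on the core of a cell $Z$. Let $i$ be uniform on that core, or on a set of core pixels comprising at least half of a vertical side of $Z$. Let $j$ be an independent uniform core pixel of $Z$.

Apply (13) along the row of boxes containing $i$, and then along the column of boxes containing $j$. Any given strip, and any given box, occurs in the resulting bound with probability at most $C_0/k$. By Jensen's inequality and (12),

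$$\mathbb E_i(u_i-\bar u_Z)^2\le C_0\,\mathcal E_Z(u)+o(1)\,\mathcal E(u). \tag{14}$$

The same holds for horizontal sides.

*One block.* Along the common side of adjacent cells $Z$ and $Z'$, all but $o(L)$ of the facing pairs are core pairs, by (4). Their mean squared difference is $o(1)\mathcal E(u)$. Within a region, this holds because they are links. Across the boundary, it follows from Lemma 4(b) and $\eta<1$. So (14) gives

$$(\bar u_Z-\bar u_{Z'})^2\le C_0\,\mathcal E_{Z\cup Z'}(u)+o(1)\,\mathcal E(u).$$

In a cell where $u$ vanishes on half the pixels, (14) bounds $\bar u_Z^2$ in the same way. Hence the mean of $u^2$ on the core of each cell is at most $C_0$ times the energy of its block, plus $o(1)\mathcal E(u)$. Each cell has $n/q^2$ pixels, so

$$\sum_{i\text{ core}}u_i^2\le\Big(\frac{C_0}{q^2}+o(1)\Big)\,n\,\mathcal E(u). \tag{15}$$

*The noncore pixels.* Since $\tau\le1$, Lemma 3(a) bounds $\sum d_i(u_i-u_{a(i)})^2$ by $o(n)\mathcal E(u)$. A box $X$ contains the anchors of only $o(\ell^2)$ pixels. At each such anchor, $u^2$ is at most $2\omega_X^2$ plus twice the mean of $u^2$ on the core of $X$. By (12) and (15),

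$$\sum_{i\text{ noncore}}u_{a(i)}^2\le o(1)\sum_{i\text{ core}}u_i^2+\ell^2\sum_X\omega_X^2=o(n)\,\mathcal E(u).$$

All degrees are at most $C_0$, so the proposition follows. □
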